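# Mode Treatment Effects Before and After Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mode treatment effect can be formed in two ways. One can average the conditional outcome densities over the controls and then take modes, as in Chang (2020), or take conditional modes and then average. For means the order is irrelevant. This paper shows that for modes it changes the attainable accuracy. I find the minimax exponent of both effects for every number $d$ of controls and every smoothness $s>2$. With three derivatives, the first effect keeps the classical exponent $2/7$ exactly when $d\le 22$, and the second exactly when $d\le 7$. The second effect has up to three regimes and suffers from the curse of dimension even in a randomized experiment. Below the thresholds, I give asymptotically normal estimators and consistent variance estimators.

## 1 Introduction

Chang (2020) proposes to summarize a program by the difference $\Delta^*$ between the modes of the treated and untreated outcome distributions. Identification averages the conditional densities over the controls and then maximizes. This paper asks what happens when the two operations are exchanged. The result is the *average conditional mode treatment effect* $\Gamma^*$: the change in the most likely outcome of a person with given characteristics, averaged over the population.

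The two effects can have opposite signs. Suppose that 90% of people have untreated outcome $N(0,1)$ and gain $0.01$, while an observable 10% have untreated outcome $N(1,1)$ and gain $2$. Everybody gains, and $\Gamma^*=0.209$. Yet the marginal mode falls from about $0.067$ to about $0.014$. A researcher may therefore want both effects, and needs to know how many controls each can tolerate.

This is unsettled even for $\Delta^*$. The normality theorem for Chang's kernel estimator requires $nh^{d+5}/\ln n\to\infty$ and $nh^7\to0$, which allows one control. Chang's machine learning theorem takes first-step rates as given. With three derivatives, the optimal rates for the propensity score and for the derivative of the conditional density are $n^{-3/(6+d)}$ and $n^{-2/(7+d)}$. Their product, the usual bias bound in debiased machine learning (Chernozhukov et al., 2018), is below $n^{-2/7}$ only for $d\le11$.

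I show that, for densities of Hölder smoothness $s>2$, the minimax rates are $n^{-\gamma_\Delta}$ and $n^{-\gamma_\Gamma}$, where

$$\gamma_\Delta=\min\{\gamma_0,\gamma_1\},\qquad \gamma_\Gamma=\min\{\gamma_0,\gamma_2,\gamma_3\},$$

$$\gamma_0=\frac{s-1}{2s+1},\quad \gamma_1=\frac{4s-2}{4s+1+d},\quad \gamma_2=\frac{4s-6}{4s+2+d},\quad \gamma_3=\frac{(s-1)^2}{2s+1+d}.$$

The upper and lower bounds match up to constants, except that a logarithmic gap remains when $\gamma_3$ is the minimum or the minimum is tied. The exponent $\gamma_0$ is the classical one for a mode, and $\gamma_1$ is the price of confounding. The exponents $\gamma_2$ and $\gamma_3$ come from the nonlinearity of maximization, so randomization does not remove them.

This paper builds on the studies of mode estimation, including Parzen (1962), Hasminskii (1979) and Tsybakov (1990), and of conditional modes, including Lee (1989), Chen et al. (2016) and Ota, Kato and Hara (2019). Kennedy, Balakrishnan and Wasserman (2023) study counterfactual densities. The closest work in method is the higher-order theory of treatment effects: Robins et al. (2009, 2017) for averages, Kennedy et al. (2024) for conditional averages, Bonvini and Kennedy (2022) for dose-response curves, and Zhang, Liu and Zhang (2026) for quantiles. To my knowledge, the dependence on $d$ of the minimax rate has not been found for either mode effect.

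Several tools are borrowed. Expansion around a pilot estimator follows Birgé and Massart (1995). Truncation of multilinear terms across resolutions follows Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Using separate folds for separate factors follows Newey and Robins (2018). The lower bounds adapt the random signs of Birgé and Massart (1995) and Robins et al. (2009), and the moment matching of Lepski, Nemirovski and Spokoiny (1999).

**Plan of the paper.** Section 2 defines the two effects. Section 3 constructs the estimators and gives their rates and limit distributions. Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 Notation and Framework

We observe $n$ independent copies of $(Y,D,X)$, where $D\in\{0,1\}$, $Y=Y_D\in\mathbb R$, and $X\in\mathcal X=[0,1]^d$ has density $f_X$. The dimension $d\ge1$ is fixed. For $a\in\{0,1\}$, let $\pi_a(x)=P(D=a\mid X=x)$, and let $f_a(y\mid x)$ be the density of $Y$ given $D=a$ and $X=x$. Put

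$$g_a(x)=\pi_a(x)f_X(x),\qquad p_a(y,x)=g_a(x)f_a(y\mid x).$$

A superscript $(j)$ denotes the $j$th derivative in $y$. Fix $c,L>0$ and a known $s>2$. Let $J=\lceil s\rceil-1$, $\alpha=s-J$ and $\tau=2s+1+d$.

**Assumption 1 (Strong ignorability)**

- $(Y_0,Y_1)\perp D\mid X$.
- $g_0,g_1\ge c$ on $\mathcal X$.

**Assumption 2 (Smoothness)**

- The functions $p_a$ and $g_a$ and all their partial derivatives up to order $J$ are bounded by $L$.
- The partial derivatives of order $J$ are $\alpha$-Hölder with constant $L$.

Say that a density $f$ has a *regular mode* $\theta$ if $|\theta|\le1$ and $f(\theta)-f(y)\ge c\min\{(y-\theta)^2,1\}$ for all $y$. This is a quantitative form of Chang's unique mode condition.

**Assumption 3 (Regular modes)**

- (M) Each $f_{Y_a}(\cdot)=E[f_a(\cdot\mid X)]$ has a regular mode $\theta_a^*$.
- (C) Each $f_a(\cdot\mid x)$ has a regular mode $\theta_a(x)$.

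Let $\mathcal P_\Delta$ be the set of laws satisfying Assumptions 1, 2 and 3(M). Define $\mathcal P_\Gamma$ in the same way with 3(C). The two effects are

$$\Delta^*=\theta_1^*-\theta_0^*,\qquad \Gamma^*=E[\theta_1(X)-\theta_0(X)].$$

Both are identified, because $f_a(\cdot\mid x)$ is the density of $Y_a$ given $X=x$.

Throughout, $n$ is large. The positive constants $C$ and $c'$ may change between lines and do not depend on $n$ or on the law.

## 3 The Multiresolution Estimation

Fix an arm $a$ and drop it from the notation. Let $K$ be infinitely differentiable and supported in $[0,1]$, with $\int K=1$ and $\int v^jK(v)dv=0$ for $1\le j\le J$. Put $K_h(v)=K(v/h)/h$ and

$$\mathbb K_h(x,x')=\prod_{l=1}^d K_h\big(\pm(x'_l-x_l)\big).$$

The $l$th sign is positive if $x_l\le1/2$ and negative otherwise, so the kernel points into $\mathcal X$. The kernel estimators of $p(y,x)$, $g(x)$ and $f_X(x)$ are the sample averages of

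$$1\{D=a\}K_h(y-Y)\mathbb K_h(x,X),\qquad 1\{D=a\}\mathbb K_h(x,X),\qquad \mathbb K_h(x,X).$$

Derivatives in $y$ are estimated by differentiation.

Split the sample into equal folds, whose number depends only on $s$ and $d$. The first fold gives pilot estimators $\tilde p,\tilde g,\tilde f_X$ with bandwidth $H=(\ln n/n)^{1/\tau}$. For a function $t:\mathcal X\to[-2,2]$, the pilot errors are

$$e_j(x)=(p^{(j)}-\tilde p^{(j)})(t(x),x)\quad(1\le j\le J),\qquad e_g=g-\tilde g,\qquad e_X=f_X-\tilde f_X.$$

Say that $e_j$ has order $j$, and that $e_g$ and $e_X$ have order zero.

The building block is an estimator of $T=\int w\,u_1\cdots u_m\,dx$. Here each $u_i$ is a pilot error, with repetitions allowed, and $w$ and $t$ are determined by earlier folds. Let $j_i$ be the order of $u_i$. Put $\tau_i=\tau$ if $j_i\ge1$, and $\tau_i=\tau-1$ otherwise.

Give each factor its own unused fold. Let $\hat u_{i,h}$ be the kernel estimator from that fold minus the pilot, and define

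$$U_{i,0}=\hat u_{i,H},\qquad U_{i,l}=\hat u_{i,2^{-l}H}-\hat u_{i,2^{1-l}H}\quad(l\ge1).$$

For $k\in\{0,1,\dots\}^m$ and nonempty $Q\subseteq[m]=\{1,\dots,m\}$, put

$$h_i=2^{-k_i}H,\qquad \rho_Q(k)=\Big(\min_{i\in Q}h_i\Big)^d\prod_{i\in Q}\frac1{nh_i^{\tau_i}}.$$

The estimator is the finite sum

$$\hat T=\sum_{k:\ \max_Q\rho_Q(k)\le1}\ \int w\prod_{i=1}^mU_{i,k_i}\,dx.\tag{3.1}$$

It keeps a combination of bandwidths when the bound on its noise is below the bound on its contribution to $T$.

Both effects reduce to such products. Fix an integer $m_0>\tau/\alpha$. Since $f_{Y_a}^{(1)}(y)=\int f_X\,p^{(1)}(y,x)/g\,dx$, taking $t\equiv y$ gives

$$f_{Y_a}^{(1)}(y)\approx\int(\tilde f_X+e_X)\big(\tilde p^{(1)}(y,x)+e_1\big)\sum_{l=0}^{m_0}\frac{(-e_g)^l}{\tilde g^{\,l+1}}\,dx.\tag{3.2}$$

For the conditional mode, let $t(x)$ be the smallest maximizer of $\tilde p(\cdot,x)$ on $[-2,2]$. Consider the Taylor approximation of the first-order condition,

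$$\sum_{j=1}^J\big(\tilde p^{(j)}(t(x),x)+e_j\big)\frac{z^{j-1}}{(j-1)!}=0.\tag{3.3}$$

Let $z(e)=\sum_\nu c_\nu(x)e_1^{\nu_1}\cdots e_J^{\nu_J}$ be its power series solution with $z(0)=0$. The coefficients depend only on the pilot. Then

$$E[\theta_a(X)]\approx\int(\tilde f_X+e_X)\Big(t+\sum_{1\le|\nu|\le m_0}c_\nu e_1^{\nu_1}\cdots e_J^{\nu_J}\Big)dx.\tag{3.4}$$

The Appendix bounds the remainders in (3.2) and (3.4). To estimate either expression, multiply it out, keep the term that contains no pilot error, and apply (3.1) to every other term.

**Definition.**

1. Estimate $E[\theta_a(X)]$ through (3.4).
2. Let $y_0$ be the smallest maximizer of $\tilde f(y)=\int\tilde f_X\,\tilde p(y,x)/\tilde g\,dx$ on $[-2,2]$, and put $\tilde M=\tilde f^{(2)}(y_0)$.
3. For $l=0,\dots,m_0$, let $\hat F_l$ estimate (3.2) at $y=y_l$. Let $y_{l+1}$ be the projection of $y_l-\hat F_l/\tilde M$ on $[y_0-H,y_0+H]$. Estimate $\theta_a^*$ by $y_{m_0+1}$.
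4. Truncate both estimates to $[-2,2]$, using zero if a step is undefined. Their differences between the arms are $\hat\Gamma$ and $\hat\Delta$.

**Theorem 1 (Rates of Convergence)** *If the minimum defining $\gamma_\Delta$ is not tied, then*

$$\sup_{\mathcal P_\Delta}E|\hat\Delta-\Delta^*|\le C\{n^{-\gamma_0}+n^{-\gamma_1}\}.$$

*If the minimum defining $\gamma_\Gamma$ is not tied, then*

$$\sup_{\mathcal P_\Gamma}E|\hat\Gamma-\Gamma^*|\le C\{n^{-\gamma_0}+n^{-\gamma_2}+(\ln n/n)^{\gamma_3}\}.$$

*In the case of a tie, the bound holds with an additional factor $(\ln n)^C$.*

The classical exponent $\gamma_0$ is the minimum exactly when $d$ is at most, respectively,

$$d_\Delta=\frac{(4s-1)(s+1)}{s-1},\qquad d_\Gamma=(2s+1)(s-2)\min\Big\{1,\frac2{s-1}\Big\}.$$

Below these thresholds the linear term $\int we_1\,dx$ dominates, which makes inference possible. Run the Definition on the first $n'=\lfloor n/\ln n\rfloor$ observations, with $n'$ in place of $n$. In item 1 and in the last iteration of item 3, estimate the linear term instead by

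$$\frac1{n-n'}\sum_{i>n'}1\{D_i=a\}w(X_i)K_h^{(1)}(t(X_i)-Y_i)-\int w(x)\tilde p^{(1)}(t(x),x)\,dx.\tag{3.5}$$

Call the resulting estimators $\check\Delta$ and $\check\Gamma$, and let $\kappa=\int (K^{(1)})^2$.

**Theorem 2 (Asymptotic Normality)** *Let $h=n^{-1/(2s+1)+o(1)}$ with $nh^{2s+1}\to0$. If $d<d_\Delta$, then under every law in $\mathcal P_\Delta$,*

$$\sqrt{nh^3}(\check\Delta-\Delta^*)\overset d\to N(0,\Sigma_\Delta),\qquad \Sigma_\Delta=\kappa\sum_a E\left[\frac{f_a(\theta_a^*\mid X)}{\pi_a(X)\,f_{Y_a}^{(2)}(\theta_a^*)^2}\right].$$

*If $d<d_\Gamma$, then under every law in $\mathcal P_\Gamma$,*

$$\sqrt{nh^3}(\check\Gamma-\Gamma^*)\overset d\to N(0,\Sigma_\Gamma),\qquad \Sigma_\Gamma=\kappa\sum_aE\left[\frac{f_a(\theta_a(X)\mid X)}{\pi_a(X)\,f_a^{(2)}(\theta_a(X)\mid X)^2}\right].$$

The variance $\Sigma_\Delta$ is the sum of the two arm-specific variances in Chang's Theorem 2. For $s=3$, that limit is therefore available with up to 21 controls. To estimate the variances, define

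$$\hat\Sigma_\Delta=\kappa\sum_a\int\frac{\tilde f_X^2\,\tilde p_a(y_{0,a},x)}{\tilde M_a^2\,\tilde g_a^2}\,dx,\qquad \hat\Sigma_\Gamma=\kappa\sum_a\int\frac{\tilde f_X^2\,\tilde p_a(t_a(x),x)}{\tilde p_a^{(2)}(t_a(x),x)^2}\,dx.$$

**Theorem 3 (Variance Estimation)** *We have $\hat\Sigma_\Delta\overset p\to\Sigma_\Delta>0$ on $\mathcal P_\Delta$, and $\hat\Sigma_\Gamma\overset p\to\Sigma_\Gamma>0$ on $\mathcal P_\Gamma$.*

## 4 The Minimax Lower Bounds

Let $\mathcal R\subset\mathcal P_\Delta\cap\mathcal P_\Gamma$ consist of the randomized experiments in which $\pi_1\equiv1/2$ and $X$ is uniform.

**Theorem 4 (Lower Bounds)** *Let $c$ be sufficiently small and $L$ sufficiently large, depending on $s$ and $d$. With infima over all estimators,*

$$\inf_{\hat T}\sup_{\mathcal P_\Delta\cap\mathcal P_\Gamma}E|\hat T-\Delta^*|\ge c'\{n^{-\gamma_0}+n^{-\gamma_1}\},$$

$$\inf_{\hat T}\sup_{\mathcal R}E|\hat T-\Gamma^*|\ge c'\left\{n^{-\gamma_0}+n^{-\gamma_2}+\frac{(\ln n/n)^{\gamma_3}}{(\ln n)^{s-1}}\right\}.$$

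The following table evaluates the minimax exponents in two cases.

| | $\gamma_\Delta$ | $\gamma_\Gamma$ |
|---|---|---|
| $s=3$ | $2/7$ up to $d=22$, then $10/(13+d)$ | $2/7$ up to $d=7$, then $4/(7+d)$ |
| $s=4$ | $1/3$ up to $d=25$, then $14/(17+d)$ | $1/3$ up to $d=12$, then $10/(18+d)$ up to $d=72$, then $9/(9+d)$ |

For the average treatment effect with $s$-smooth nuisance functions, the root-$n$ rate is lost beyond $d=4s$ (Robins et al., 2009, 2017). We always have $d_\Gamma<4s<d_\Delta$. Each measured against its own classical rate, the marginal mode thus tolerates more controls than the mean, and the conditional mode fewer.

The contrast is sharpest in experiments. If $\pi_a$ is known, one can take $\hat F_l$ to be the average of $1\{D=a\}K_h^{(1)}(y_l-Y)/\pi_a(X)$ with $h=n^{-1/(2s+1)}$. The proof of Theorem 1 then gives the rate $n^{-\gamma_0}$ for $\Delta^*$ in every dimension. By Theorem 4, the same knowledge leaves the exponent of $\Gamma^*$ unchanged.

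The two additional exponents of $\Gamma^*$ have different sources.

- **The exponent $\gamma_2$.** A mode moves by a slope divided by a curvature. Correlated perturbations of the two can be undetectable and still fail to cancel in the average over $x$.
- **The exponent $\gamma_3$.** A mode responds to a change of slope through the inverse of $p^{(1)}$, which has only $s-1$ derivatives. The pointwise error $n^{-(s-1)/\tau}$ can therefore be reduced only to about its $(s-1)$th power. Rates of this form are known for functionals of limited smoothness (Koltchinskii and Zhilova, 2021). Here the density itself limits the smoothness of the functional.

## 5 Conclusion

Exchanging averaging and maximization changes both the meaning of a mode treatment effect and the accuracy with which it can be estimated. This paper finds the minimax exponent for both orders and gives inference below the dimension thresholds. The results assume a known smoothness, shared by the outcome density, the propensity score and the density of the controls. The estimators are built to attain the rates, and their finite-sample performance has not been studied. The exact logarithmic factors at ties and in the $\gamma_3$ regime remain open.

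## References

Birgé, L., & Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, 23, 11–29.

Bonvini, M., & Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Chang, N.-C. (2020). The mode treatment effect. arXiv:2007.11606.

Chen, Y.-C., Genovese, C. R., Tibshirani, R. J., & Wasserman, L. (2016). Nonparametric modal regression. *Annals of Statistics*, 44, 489–514.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., & Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, C1–C68.

Hasminskii, R. Z. (1979). Lower bound for the risks of nonparametric estimates of the mode. In *Contributions to Statistics (Hájek Memorial Volume)*, 91–97.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., & Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52, 793–816.

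Kennedy, E. H., Balakrishnan, S., & Wasserman, L. (2023). Semiparametric counterfactual density estimation. *Biometrika*, 110, 875–896.

Kerkyacharian, G., & Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24, 485–507.

Koltchinskii, V., & Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57, 351–386.

Lee, M.-J. (1989). Mode regression. *Journal of Econometrics*, 42, 337–349.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Newey, W. K., & Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Ota, H., Kato, K., & Hara, S. (2019). Quantile regression approach to conditional mode estimation. *Electronic Journal of Statistics*, 13, 3120–3160.

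Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33, 1065–1076.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., & van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, 45, 1951–1987.

Robins, J., Tchetgen Tchetgen, E., Li, L., & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Tchetgen, E., Li, L., Robins, J., & van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. *Statistics & Probability Letters*, 78, 3307–3311.

Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission*, 26, 31–37.

Zhang, Y., Liu, L., & Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

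## 6 Appendix

*Proof of Theorem 1:* Step 1 treats the pilots. Steps 2 and 3 bound the error of (3.1). Step 4 treats $\hat\Delta$, and Steps 5 and 6 treat $\hat\Gamma$.

*Step 1.* We show that, with probability at least $1-1/n$, uniformly in $|y|\le2$, $x\in\mathcal X$ and $0\le j\le J$,

$$|\tilde p^{(j)}-p^{(j)}|\le CH^{s-j},\qquad |e_g|+|e_X|\le CH^s.\tag{A.1}$$

By integration by parts and Taylor's theorem, the kernel estimator of $p^{(j)}$ with bandwidth $h$ has bias $O(h^{s-j})$. Its summands are $O(h^{-d-1-j})$ and have second moment $O(h^{-d-1-2j})$. For $g$ and $f_X$ these three orders are $h^s$, $h^{-d}$ and $h^{-d}$.

Since $nH^\tau=\ln n$, Bernstein's inequality and a union bound give (A.1) on any grid of polynomial size. On each of the $2^d$ regions where the kernel signs are constant, the estimators are Lipschitz with a constant polynomial in $n$. This extends the bound to all points.

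The failure of (A.1) contributes $O(1/n)$ to the risk, because the estimates are truncated. From now on we condition on a pilot satisfying (A.1).

Under 3(C), maximality of $t(x)$ gives $c^2\min\{(t(x)-\theta(x))^2,1\}\le CH^s$. Hence $t(x)$ is interior and $\tilde p^{(1)}(t(x),x)=0$. Also $p^{(2)}(\theta(x),x)\le-2c^2$, so $p^{(2)}\le-3c^2/2$ within a fixed distance of $\theta(x)$. By (A.1) with $j=1,2$,

$$|t(x)-\theta(x)|\le CH^{s-1},\qquad \tilde p^{(2)}(t(x),x)\le-c^2.\tag{A.2}$$

Under 3(M), (A.1) gives $|\tilde f^{(j)}-f_{Y_a}^{(j)}|\le CH^{s-j}$. The same argument, together with $\alpha\le\min\{1,s-2\}$, gives

$$|y_0-\theta^*|\le CH^{s-1},\qquad \tilde M\le-c,\qquad \sup_{|y-y_0|\le H}|f_{Y_a}^{(2)}(y)-\tilde M|\le CH^\alpha.\tag{A.3}$$

*Step 2.* Condition on the earlier folds, and suppose $|w|\le C$. Put $\beta_i=s-j_i$ and $S(k)=\prod_ih_i^{\beta_i}$. We show that the root mean squared error satisfies

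$$\|\hat T-T\|_2\le C\sum_Q\sum_kS(k)\min\{1,\rho_Q(k)\}^{1/2}.\tag{A.4}$$

By Step 1, $|EU_{i,k_i}|\le Ch_i^{\beta_i}$ and $\sum_lEU_{i,l}=u_i$, uniformly in $x$. Let $T_k=\int w\prod_iU_{i,k_i}\,dx$. Independence of the folds gives $T=\sum_kET_k$ and $|ET_k|\le CS(k)$.

Let $C_i(x,x')$ be the covariance function of $U_{i,k_i}$, and put $v_i=h_i^{2\beta_i}/(nh_i^{\tau_i})$. The kernel summands of $U_{i,k_i}(x)$ vanish unless $\|X-x\|_\infty\le2h_i$. They have bounded mean and second moment $O(nv_i)$. Therefore

$$|C_i(x,x')|\le Cv_i1\{\|x-x'\|_\infty\le4h_i\}+C/n.$$

Since $1/n\le v_ih_i^d$, we get $|C_i|\le Cv_i$ and $\iint|C_i|\le Cv_ih_i^d$. By independence,

$$\operatorname{Var}T_k=\sum_{Q\ne\emptyset}\iint w(x)w(x')\prod_{i\in Q}C_i(x,x')\prod_{i\notin Q}EU_{i,k_i}(x)\,EU_{i,k_i}(x')\,dx\,dx'.$$

Use the integral bound for the smallest bandwidth in $Q$ and the uniform bounds for the other factors. This gives $\operatorname{Var}T_k\le CS(k)^2\sum_Q\rho_Q(k)$. Adding the standard deviations of the retained terms and the absolute means of the omitted terms proves (A.4).

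*Step 3.* We evaluate (A.4). For $R\subseteq[m]$ put $\beta(R)=\sum_{i\in R}\beta_i$. For nonempty $R$ put

$$\delta(R)=\sum_{i\in R}\tau_i-d,\qquad h_R=n^{-|R|/\delta(R)},\qquad \eta_R=h_R^{\beta(R)}H^{\beta(R^c)}.$$

We prove two claims.

(a) $\|\hat T-T\|_2\le C(\ln n)^m\max_R\eta_R$.

(b) Suppose that some $j_i\ge1$ and that, for a fixed $\varepsilon>0$, $\eta_R\le n^{-\varepsilon}\eta_{[m]}$ for all proper nonempty $R$. Then $\|\hat T-T\|_2\le C\eta_{[m]}$.

Define the real number $k_R$ by $h_R=2^{-k_R}H$. Then $\rho_R(0)=2^{-\delta(R)k_R}$. Since $nH^{\tau_i}\ge1$, we have $k_R>0$, and $\delta(R)k_R\le\delta(Q)k_Q$ whenever $R\subseteq Q$. Fix $Q$ and let

$$B=\min_{\emptyset\ne R\subseteq Q}\beta(R)k_R,\qquad \lambda=\frac{B}{\delta(Q)k_Q}\le\frac{\beta(Q)}{\delta(Q)}\le\frac12.$$

It follows that $\lambda\delta(R)\le B/k_R\le\beta(R)$ for $R\subseteq Q$, and that $H^{\beta([m])}2^{-B}=\max_{R\subseteq Q}\eta_R$.

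Given $k$, let $R_l=\{i\in Q:k_i\ge l\}$ for $1\le l\le\max_{i\in Q}k_i$. Then

$$S(k)\le H^{\beta([m])}2^{-\sum_l\beta(R_l)},\qquad \rho_Q(k)=2^{-\delta(Q)k_Q+\sum_l\delta(R_l)}.$$

Consequently,

$$S(k)\rho_Q(k)^\lambda\le\Big(\max_{R\subseteq Q}\eta_R\Big)2^{-\sum_l\{\beta(R_l)-B/k_{R_l}\}}\le\max_{R\subseteq Q}\eta_R.\tag{A.5}$$

Since $\min\{1,\rho\}^{1/2}\le\rho^\lambda$, this bounds each term belonging to $Q$ in (A.4). For a large constant $C_1$, the terms with $\max_ik_i>C_1\ln n$ sum to at most $n^{-ms}\le\min_R\eta_R$, by the geometric decay of $S$. There are $O((\ln n)^m)$ other terms. Thus $Q$ contributes at most $C(\ln n)^m\max_{R\subseteq Q}\eta_R$, which proves (a).

In case (b), proper subsets $Q$ therefore contribute $o(\eta_{[m]})$. For $Q=[m]$, the number $\lambda=\beta(Q)/\delta(Q)$ is fixed and lies in $(0,1/2)$. For proper $R$ we have $\beta(R)k_R-B\ge\varepsilon\log_2n$ and $k_R\le\log_2n$, so $\beta(R)-B/k_R\ge\varepsilon$. Exactly $\max_ik_i-\min_ik_i$ of the sets $R_l$ are proper. By (A.5), the term indexed by $k$ is at most

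$$\eta_{[m]}\,2^{-\varepsilon(\max_ik_i-\min_ik_i)}\min\{\rho_Q(k)^{-\lambda},\rho_Q(k)^{1/2-\lambda}\}.$$

Adding one to every $k_i$ multiplies $\rho_Q$ by $2^{\delta(Q)}$, so the last factor has a bounded sum along each such ray. The middle factor is summable over the rays. This proves (b).

*Step 4.* By (A.1), the remainder in (3.2) is $O(1/n)$ and all weights are bounded. Each product contains $e_1$ at most once, and its other factors have order zero. Hence, for $|R|=q$,

$$\eta_R\le n^{-\mu_q}H^{\beta(R^c)},\qquad \mu_q=\frac{q(qs-1)}{2qs+1+(q-1)d},$$

with a strictly larger exponent if $R$ does not contain $e_1$. Here $\mu_1=\gamma_0$ and $\mu_2=\gamma_1$.

For $q\ge3$ we have $\mu_q>\mu_2$. Indeed,

$$\frac1{\mu_q}=\frac{2s+1/q}{qs-1}+\frac{(q-1)d}{q(qs-1)}.$$

The first term strictly decreases in $q$. The second is at most its value at $q=2$, because $q(qs-1)-(q-1)(4s-2)=s(q-2)^2+q-2\ge0$.

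Thus every $\eta_R\le n^{-\gamma_\Delta}$. Moreover, $\eta_R\le n^{-\gamma_\Delta-\varepsilon}$ for some $\varepsilon>0$, unless $R=[m]$ and the product is $e_1$, $e_1e_g$ or $e_1e_X$. For these products, $\eta_{[m]}$ equals $n^{-\gamma_0}$, $n^{-\gamma_1}$ and $n^{-\gamma_1}$. Apply (b) to the products that attain $n^{-\gamma_\Delta}$ and (a) to the others. This gives

$$E|\hat F_l-f_{Y_a}^{(1)}(y_l)|\le Cn^{-\gamma_\Delta}.$$

By (A.3), $\theta^*\in[y_0-H,y_0+H]$. The mean value theorem gives

$$|y_{l+1}-\theta^*|\le CH^\alpha|y_l-\theta^*|+C|\hat F_l-f_{Y_a}^{(1)}(y_l)|.$$

Since $H^{\alpha m_0}=o(1/n)$, both $y_{m_0}$ and $y_{m_0+1}$ have risk $O(n^{-\gamma_\Delta})$.

*Step 5.* We justify (3.4) and find which monomials occur in it. Let $G(z_2,\dots,z_J)$ be the solution $v$ of

$$1+\sum_{j=2}^J\frac{z_jv^{j-1}}{(j-1)!}=0$$

with $G(z_2,0,\dots,0)=-1/z_2$. By the implicit function theorem, $G$ is analytic near the compact set $[-C,-c^2]\times\{0\}^{J-2}$. Write $b_j=\tilde p^{(j)}(t(x),x)$, and recall that $b_1=0$. Substituting $z=e_1v$ in (3.3) gives

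$$z(e)=e_1\,G\big(b_2+e_2,\ (b_3+e_3)e_1,\ \dots,\ (b_J+e_J)e_1^{J-2}\big).$$

Hence each $c_\nu$ is uniformly bounded, and truncation at degree $m_0$ costs $O(H^{\alpha m_0})=o(1/n)$. Furthermore, $c_\nu=0$ unless

$$\nu_1\ge1+\sum_{j\ge3}(j-2)\nu_j.\tag{A.6}$$

The left side of (3.3) is the Taylor polynomial of $p^{(1)}(t(x)+z,x)$. At $z=\theta(x)-t(x)$ it is therefore $O(|z|^{s-1})$, which is $O(H^{(s-1)^2})$ by (A.2). Its derivative is at most $-c^2/2$ on a fixed neighborhood of zero. Thus

$$|\theta(x)-t(x)-z(e)|\le CH^{(s-1)^2}.$$

The remainder in (3.4) is therefore $O\{(\ln n/n)^{\gamma_3}+1/n\}$.

*Step 6.* We bound $\eta_R$ for the products in (3.4). With $q=|R|$, define

$$\ell_q=q(s-2)+1,\qquad \lambda_q=\frac{q\ell_q}{q\tau-d},\qquad \sigma=1+\sum_{i\in R}(j_i-2).$$

Then $\beta(R)=\ell_q-\sigma>0$ and $h_R^{\ell_q}\le n^{-\lambda_q}$. Also $\lambda_1=\gamma_0$ and $\lambda_2=\gamma_2$.

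For $q\ge3$ we have $\lambda_q>\gamma_\Gamma$. If $s\le3$, this follows from

$$\lambda_q>(3s-5)/\tau\ge(s-1)^2/\tau=\gamma_3.$$

If $s\ge3$, write

$$\frac1{\lambda_q}=\frac{2s+1}{\ell_q}+\frac{(q-1)d}{q\ell_q}.$$

The first term strictly decreases in $q$. The second is at most its value at $q=2$, because $q\ell_q-2(q-1)\ell_2=(q-2)\{(s-2)(q-2)-1\}\ge0$. Hence $\lambda_q>\gamma_2$.

If $\sigma\le0$, then

$$\eta_R\le n^{-\lambda_q}h_R^{|\sigma|}H^{\beta(R^c)}.\tag{A.7}$$

If $\sigma>0$, let $\nu_1^R$ count the copies of $e_1$ in $R$. By (A.6), $\sigma\le\nu_1-\nu_1^R$, so $R^c$ contains at least $\sigma$ copies of $e_1$. Put $\vartheta=\sigma/\ell_q\in(0,1)$. Since $\ell_q\ge s-1$,

$$\eta_R\le h_R^{\ell_q-\sigma}H^{(s-1)\sigma}\le n^{-(1-\vartheta)\lambda_q}(\ln n/n)^{\vartheta\gamma_3}.\tag{A.8}$$

Claim (a) now gives the stated bound up to a power of $\ln n$.

Suppose there is no tie. Then (A.7) and (A.8) give $\eta_R\le n^{-\gamma_\Gamma-\varepsilon}$ for some $\varepsilon>0$, unless $\sigma=0$, $R=[m]$ and $q\le2$. By (A.6), the only such products are $e_1$ and $e_1e_2$. For them $\eta_{[m]}$ equals $n^{-\gamma_0}$ and $n^{-\gamma_2}$. Apply (b) to the product that attains $n^{-\gamma_\Gamma}$, if there is one, and (a) to the others. Adding the remainder from Step 5 completes the proof. ∎

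*Proof of Theorem 2:* Below the relevant threshold, $\gamma_0$ is the unique smallest exponent. By Steps 4–6 above, the remainders and the estimation errors of all products other than $e_1$ are $O_p(n^{-\gamma_0-\varepsilon})$ for some $\varepsilon>0$. Replacing $n$ by $n'$ costs only logarithms. These terms are negligible, since $(nh^3)^{-1/2}=n^{-\gamma_0+o(1)}$.

Condition on the first $n'$ observations, and let $\zeta_a$ be a summand in (3.5). Integration by parts and a change of variables give

$$E\zeta_a=\int w\,p_a^{(1)}(t(x),x)\,dx+O(h^{s-1}),\qquad h^3E\zeta_a^2=\kappa\int w^2p_a(t(x),x)\,dx+O(h).$$

The bias is negligible because $nh^{2s+1}\to0$. The means are bounded and $\zeta_0\zeta_1=0$, so $h^3\operatorname{Cov}(\zeta_0,\zeta_1)\to0$. Also $\sqrt{h^3/n}\,|\zeta_a|\le C(nh)^{-1/2}\to0$, which gives Lindeberg's condition.

For $\check\Gamma$, the weight is $w=-\tilde f_X/\tilde p_a^{(2)}(t(x),x)$. By (A.1) and (A.2), it converges uniformly in probability to $-1/\{\pi_a(x)f_a^{(2)}(\theta_a(x)\mid x)\}$. The conditional variance thus converges to $\Sigma_\Gamma$, and the central limit theorem applies.

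For $\check\Delta$, the weight is $w=\tilde f_X/\tilde g_a\to1/\pi_a$. By (A.3), the error of the last iterate before projection is

$$-\{\hat F_{m_0}-f_{Y_a}^{(1)}(y_{m_0})\}/\tilde M+O(H^\alpha)|y_{m_0}-\theta_a^*|.$$

The second term is negligible by Step 4. Both this error and $y_0-\theta_a^*$ are $o_p(H)$, so the projection is inactive with probability tending to one. Finally $\tilde M\overset p\to f_{Y_a}^{(2)}(\theta_a^*)$, which gives the variance $\Sigma_\Delta$. The truncation to $[-2,2]$ is asymptotically inactive for both estimators. ∎

*Proof of Theorem 3:* By (A.1)–(A.3), each integrand converges uniformly in probability to its population version. Substituting $p_a=f_X\pi_af_a$ identifies the limits as $\Sigma_\Delta$ and $\Sigma_\Gamma$. They are positive because a density is at least $c$ at a regular mode. ∎

*Proof of Theorem 4:* Step 1 gives the common construction. Steps 2–5 establish the exponents $\gamma_0,\dots,\gamma_3$ in turn.

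*Step 1.* Suppose two priors put mass $1-o(1)$ on parameter values lying on opposite sides of an interval of length $2\delta$. Suppose also that the two mixture laws of the sample are within total variation distance $1/2$. Comparing an estimator with the midpoint gives a test between the mixtures. Hence the minimax risk is at least $\delta\{1/4-o(1)\}$.

Fix a positive, even, smooth density $\phi$ with bounded derivatives. Take it decreasing in $|y|$, with $\phi(y)=\phi(0)-y^2/2$ on an interval $I$ around zero. For small $c$, every density sufficiently close to $\phi$ in $C^2$ norm has a regular mode. That mode is the unique zero of its derivative in $I$.

In all constructions $X$ is uniform and $f_0(y\mid x)=\phi(y)$. Except in Step 3, $\pi_1=1/2$. Let $P_*$ be the law with $\pi_1=1/2$ and $f_1=\phi$.

Let $\psi$ be smooth and compactly supported, with $\int\psi=0$. Except in Step 4, take $\psi(v)=v$ near zero. Let $b$ be smooth, odd and compactly supported in $(-1/2,1/2)^d$, with $|b|\le1$ and $b=1$ on some ball.

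Each bandwidth $h$ below is rounded down to the reciprocal of an integer. Divide $\mathcal X$ into $k=h^{-d}$ cubes with centers $x_j$. For a small fixed $\epsilon>0$ and $\xi\in[-1,1]^k$, put

$$B_j(x)=b\Big(\frac{x-x_j}h\Big),\qquad A_\xi(x)=\epsilon h^s\sum_{j=1}^k\xi_jB_j(x).$$

A function whose partial derivatives of each order $i\le J+1$ are $O(\epsilon h^{s-i})$ has Hölder norm $O(\epsilon)$ of order $s$, and $C^2$ norm $o(1)$. Every perturbation below has this property, with $\ell$ in place of $h$ for one perturbation in Step 5. The outcome perturbations integrate to zero in $y$ and are supported near zero. All the laws therefore belong to $\mathcal P_\Delta\cap\mathcal P_\Gamma$. Their modes are $O(h^{s-1})=o(h)$, so the local form of $\psi$ applies at the modes.

The cube labels of the observations have the same distribution under every law. Given the labels, a product prior on $\xi$ makes the cubes independent. The count $N$ of a cube is binomial with parameters $n$ and $h^d$.

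*Step 2.* Take $h=n^{-1/(2s+1)}$ and $f_1(y\mid x)=\phi(y)+\epsilon h^s\psi(y/h)$. Then $\Delta^*=\Gamma^*=\epsilon h^{s-1}$, while both vanish under $P_*$. The chi-square divergence of one observation from $P_*$ is $O(\epsilon^2/n)$. Step 1 gives the classical bound $c'n^{-\gamma_0}$.

*Step 3.* Take $h=n^{-2/(4s+1+d)}$ and independent uniform signs $\xi_j$. For $\omega=\pm1$ let

$$p_1=\tfrac12\{(1+A_\xi)\phi(y)+\omega A_\xi\psi(y/h)\},\qquad p_0=\tfrac12(1-A_\xi)\phi(y).$$

Then $f_1=\phi+\omega\psi(y/h)A_\xi/(1+A_\xi)$. Since $b$ is odd,

$$f_{Y_1}(y)=\phi(y)-\omega\eta\psi(y/h),\qquad \eta=\int\frac{A_\xi^2}{1-A_\xi^2}\,dx\asymp\epsilon^2h^{2s}.$$

Thus $\Delta^*=-\omega\eta/h$, and the two values are separated by order $n^{-\gamma_1}$.

Within cube $j$, the likelihood ratio to $P_*$ is $1+\xi_j(\zeta+\omega\zeta')$, where

$$\zeta=\epsilon h^sB_j(X)(2D-1),\qquad \zeta'=\epsilon h^sB_j(X)D\,\psi(Y/h)/\phi(Y).$$

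Under $P_*$ conditioned on the cube, these variables are centered and orthogonal. Their variances satisfy $v\le\epsilon^2h^{2s}$ and $v'\le C\epsilon^2h^{2s+1}$.

Let $\Lambda_\omega$ be the likelihood ratio of the $N$ observations in the cube, averaged over $\xi_j$. Put $\Phi(z)=\{(1+z)^N+(1-z)^N\}/2$, so that $|\Phi'(z)|\le N(N-1)|z|e^{N|z|}$. Then

$$E_*(\Lambda_+-\Lambda_-)^2=2\{\Phi(v+v')-\Phi(v-v')\}\le C\epsilon^4h^{4s+1}N(N-1)e^{CNh^{2s}}.$$

The arithmetic-geometric mean inequality gives

$$\Lambda_\omega\ge\prod_i\{1-(\zeta_i+\omega\zeta_i')^2\}^{1/2}\ge e^{-CNh^{2s}}.$$

The squared Hellinger distance within the cube therefore obeys the same bound as $E_*(\Lambda_+-\Lambda_-)^2$, with a larger $C$.

For $z\ge1$ we have $E[N(N-1)z^N]\le(nh^dz)^2e^{nh^d(z-1)}$. Also $nh^{d+2s}\le1$, because $d\ge1$. Summing over the cubes bounds the squared Hellinger distance between the mixtures by $C\epsilon^4n^2h^{4s+1+d}\le C\epsilon^4$. Step 1 applies for small $\epsilon$.

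*Step 4.* Take $h=n^{-2/(4s+2+d)}$, independent uniform signs $\xi_j$, and $\psi(v)=v+v^2/2$ near zero. Let $f_1(y\mid x)=\phi(y)+A_\xi(x)\psi(y/h)$. The first-order condition gives

$$\theta_1(x)=\frac{A_\xi/h}{1-A_\xi/h^2}.$$

Since $b$ is odd, for every $\xi$,

$$\Gamma^*=\int\frac{A_\xi^2/h^3}{1-A_\xi^2/h^4}\,dx\ge\epsilon^2h^{2s-3}\int b^2\asymp n^{-\gamma_2}.$$

The likelihood ratio of one observation to $P_*$ is $1+\sum_j\xi_j\zeta_j$. The $\zeta_j$ are centered, have disjoint supports, and have a common variance $v\le C\epsilon^2h^\tau$. Let $\xi'$ be an independent copy of $\xi$. The mixture likelihood ratio has second moment

$$E\Big(1+v\sum_j\xi_j\xi_j'\Big)^n\le\cosh(nv)^k\le\exp(C\epsilon^4n^2h^{4s+2+d})\le e^{C\epsilon^4}.$$

Step 1 applies to this mixture and $P_*$.

*Step 5.* We add a fixed fine ripple to the density, so that the mode responds to $\xi_j$ like a Chebyshev polynomial of high degree.

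Take $h=H$, and let $m$ be the smallest even integer with $m\ge8\ln n$. Put $r=\epsilon h^{s-1}$ and $\ell=r/m$. Let $\chi\ge0$ be smooth, even, supported in $[-3/4,3/4]$, and equal to one on $[-1/2,1/2]$. Define

$$W(y)=-\epsilon\ell^s\chi(y/r)\sin\{m\arccos(y/r)\},$$

extended by zero. This function is odd because $m$ is even. It satisfies $|W^{(i)}|\le C\epsilon\ell^{s-i}$ for $i\le J+1$, and

$$W^{(1)}(r\cos u)=\epsilon\ell^{s-1}\left\{\frac{\chi(\cos u)\cos mu}{\sin u}+O(1/m)\right\},\qquad 0<u<\pi.\tag{A.9}$$

Let $b_0\ge0$ be smooth, nonzero, and supported where $b=1$. Put $B_0(x)=\sum_jb_0((x-x_j)/h)$ and

$$f_1(y\mid x)=\phi(y)+B_0(x)W(y)+A_\xi(x)\psi(y/h).$$

Since $\ell\le h$, the partial derivatives of $B_0W$ of order $i$ are $O(\epsilon\ell^{s-i})$, as Step 1 requires.

The conditional mode solves $\theta=A_\xi/h+B_0W^{(1)}(\theta)$. Where $B_0\neq0$ in cube $j$, we have $A_\xi/h=r\xi_j$. The bounds on $W^{(1)}$ and $W^{(2)}$ give, throughout that cube,

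$$\theta_1(x)=A_\xi(x)/h+B_0(x)W^{(1)}(r\xi_j)+O(\ell^{2s-3}).$$

The first term integrates to zero, and $2s-3>s-1$. Hence

$$\Gamma^*=\Big(\int b_0\Big)\frac1k\sum_{j=1}^kW^{(1)}(r\xi_j)+o(\ell^{s-1}).$$

For $\omega=\pm1$, let $\xi_j=\cos V_j$, where the $V_j$ are independent with density $(1+\omega\cos mu)/\pi$ on $[0,\pi]$. The two priors have equal moments of all orders below $m$. By (A.9), the two means of $W^{(1)}(r\xi_j)$ differ by at least

$$\epsilon\ell^{s-1}\left\{\frac2\pi\int_{\pi/3}^{2\pi/3}\cos^2(mu)\,du-o(1)\right\}=\epsilon\ell^{s-1}\{1/3-o(1)\}.$$

The average over cubes has standard deviation $O(\ell^{s-1}k^{-1/2})$. By Chebyshev's inequality, the priors separate $\Gamma^*$ by order

$$\ell^{s-1}\asymp(\ln n/n)^{\gamma_3}(\ln n)^{1-s}.$$

It remains to compare the mixtures. Use the law with $\xi=0$, which includes the ripple, as the reference. Within cube $j$ the likelihood ratio is $1+\xi_j\zeta$, where $\zeta$ is centered with variance $v\le C\epsilon^2h^{2s+1}$. Let $\Lambda_\omega$ be the prior average of $\prod_{i\le N}(1+\xi_j\zeta_i)$. Products over distinct subsets of the $\zeta_i$ are orthogonal, and the moments below order $m$ cancel. Hence

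$$E[(\Lambda_+-\Lambda_-)^2\mid N]\le4\sum_{l\ge m}\binom Nl v^l.$$

Now $E\binom Nl\le(nh^d)^l/l!$, and $nh^dv\le\ln n$ for small $\epsilon$. Therefore

$$E(\Lambda_+-\Lambda_-)^2\le4\sum_{l\ge m}\frac{(\ln n)^l}{l!}\le4e^{-m}n^e\le4n^{-5}.$$

By the Cauchy–Schwarz inequality, each cube contributes at most $n^{-5/2}$ to the total variation distance. There are at most $n$ cubes, so the distance tends to zero. Step 1 completes the proof. ∎
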